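# The Ranking Error of Online Pairwise Learning: Rates Beyond 1/T and a Random Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online pairwise learning algorithm compares each new example with all earlier ones. We determine how often its last iterate misranks a fresh pair, for the linear kernel and the perceptron loss, when the labels are an increasing function of a linear score. With step sizes of order $t^{-\theta}$, the ranking error after $T$ examples is $O(T^{-1-\theta})$ in probability. For $1/2<\theta<1$ this order is exact in dimension $d\ge3$. In the plane there is no single exponent: at a uniformly chosen time, the exponent is asymptotically uniform on $[1+\theta,2]$. With step sizes proportional to the norm of the iterate, the algorithm attains the minimax order $d/T^2$. Under Gaussian noise of small unknown level $\sigma$, a safeguarded version attains the minimax order $\sigma\sqrt{d/T}+\sqrt{\sigma d}/T+d/T^2$.

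**Keywords:** Learning theory; Online learning; Pairwise learning; Ranking; Perceptron

## 1 Introduction

A linear classifier in $\mathbb R^d$ can be learned from $T$ noiseless examples with an error of order $d/T$, and in general no faster. Linear ranking is linear classification of differences: given $(x,y)$ and $(x',y')$, one predicts $r(y,y')=\operatorname{sign}(y-y')$ from $x-x'$. A sample of size $T$ supplies about $T^2/2$ differences, but they are dependent, and the usual bounds credit them with the value of about $T$ independent ones.

Lin, Lei, Zhang and Zhou [11] analyzed an online algorithm that uses all these pairs. It moves along the average subgradient of a convex loss over the pairs formed by the new example and its predecessors. For Lipschitz losses they obtained excess generalization errors of order $T^{-1/3}\log T$ at best. They attributed the gap with pointwise learning to the bias caused by reusing the past. Their simulation uses the linear kernel and plots the *ranking error*, a quantity their theorems do not address.

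In this paper we ask what the ranking error of that algorithm is when the true order is linear. We use the hinge loss with margin zero, that is, the perceptron loss. Reusing the past turns out to be an advantage. For the step size exponent $\theta=2/3$ recommended in [11], the ranking error has exact order $T^{-5/3}$ when $d\ge3$. When $d=2$, its exponent keeps fluctuating and is uniformly distributed on $[5/3,2]$. No method restricted to $O(T)$ prespecified comparisons can beat $d/T$ in the minimax sense.

The upper bounds come from a spacing inequality that takes the place of a margin. The scores of past examples rarely cluster, so an update that involves many pairs must make proportionally more progress. The exact orders come from the law of a single update, together with a balance between the flows into and out of small neighborhoods of the target. Uniform convergence over the hypothesis space is not used.

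## 2 Main Results with Discussions

We first describe the setting and the results, and then compare them with earlier work. The proofs are in Section 3.

Let $X\subset\mathbb R^d$ be compact, $d\ge2$, and $\kappa=\max\{\operatorname{diam}X,1\}$. The examples $z_t=(x_t,y_t)$ are drawn independently from a measure $\rho$ on $X\times\mathbb R$. We take
$$K((x,x'),(u,u'))=\langle x-x',u-u'\rangle,\qquad r(y,y')=\operatorname{sign}(y-y'),\qquad V(y,a)=\max\{-ya,0\}.$$
The iterates of [11, Algorithm 1] then have the form $f_t(x,x')=\langle w_t,x-x'\rangle$, with $w_t$ as follows.

**Algorithm 1.** *Let $w_1=w_2=0$. For $j<t$ put $\hat r_{tj}=1$ if $f_t(x_t,x_j)>0$ and $\hat r_{tj}=-1$ otherwise. With $A_t=\{j<t:\hat r_{tj}\ne r(y_t,y_j)\}$, set*
$$w_{t+1}=w_t+\eta_tg_t,\qquad g_t=\frac1{t-1}\sum_{j\in A_t}r(y_t,y_j)(x_t-x_j),\qquad t\ge2.$$

**Assumption 2.1.** *We have $y=G(s)$, where $s=\langle w^*,x\rangle$, $\|w^*\|=1$ and $G$ is strictly increasing. There are constants $b\ge1\ge c_0>0$ such that $s$ has a density bounded by $b$ and, for every unit vector $v\perp w^*$ and every interval $J\subseteq[-c_0,c_0]$,*
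$$\mathbb E|\langle v,x\rangle|\le b,\qquad \mathbb P\{s\in J,\ \langle v,x\rangle\ge c_0\}\ge c_0|J|.\tag{2.1}$$

Only differences enter the algorithm, so the origin may be placed anywhere. The conditions on $x$ therefore hold for every bounded density that is bounded below on some ball.

They hold with $b=1$ and an absolute $c_0$ when $x$ is isotropic and log-concave. Indeed, its one-dimensional marginal densities are at most $1$, and its two-dimensional marginal densities exceed an absolute constant on the disc of radius $1/9$ about the origin [12, Lemma 5.5 and Theorem 5.14].

The *ranking error* of $f:X^2\to\mathbb R$, with ties counted as errors, is
$$L(f)=\mathbb P\{\langle w^*,x-x'\rangle f(x,x')\le0\},$$
where $x,x'$ are independent inputs. Our main result concerns the polynomial step sizes of [11].

**Theorem 2.2.** *Under Assumption 2.1, let $\eta_t=\eta_1(t-1)^{-\theta}$ with any $\eta_1>0$.*

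*(I) If $0<\theta<1$, then $T^{1+\theta}L(f_T)$ is bounded in probability.*

*(II) If $1/2<\theta<1$, $d\ge3$ and $x$ has a bounded density, then the reciprocal of $T^{1+\theta}L(f_T)$ is also bounded in probability.*

*(III) If $1/2<\theta<1$, $d=2$ and $x$ has a density that is Lipschitz on $\mathbb R^2$, then for all $1+\theta<\alpha<\alpha'<2$,*
$$\lim_{T\to\infty}\frac1T\sum_{t=2}^T\mathbb P\{t^{-\alpha'}\le L(f_t)\le t^{-\alpha}\}=\frac{\alpha'-\alpha}{1-\theta}.$$

To reach the exponent $2$ in every dimension, it is enough to change the step sizes. Given a horizon $T$ and a constant $\Gamma$, put
$$\eta_t=\gamma_t\|w_t\|,\qquad \gamma_t=\big(\Gamma\kappa^2+(t-T/2)_+/\Gamma\big)^{-1},\tag{2.2}$$
with $\eta_t=1$ as long as $w_t=0$.

**Theorem 2.3.** *Under Assumption 2.1, let $\Gamma$ be sufficiently large in terms of $b$ and $c_0$. Then Algorithm 1 with (2.2) satisfies*
$$\mathbb E L(f_T)\le C\left(\frac{\kappa^2}{T^2}+e^{-T/(C\kappa^2)}\right),$$
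*where $C$ depends only on $b,c_0,\Gamma$. In particular, for isotropic log-concave inputs with $\kappa=O(\sqrt d)$, the error is $O(d/T^2)$ once $T$ exceeds a constant multiple of $d\log d$.*

The last theorem shows that this order is optimal and describes how noise changes it. Let $\mathcal P(\sigma)$ consist of the laws under which $x$ is uniform on the ball of radius $\sqrt{d+2}$ about the origin, and hence isotropic, and
$$y=G(\langle w^*,x\rangle+\sigma'\nu),\qquad 0\le\sigma'\le\sigma.$$
Here $\nu$ is standard normal and independent of $x$, $\|w^*\|=1$, and $G$ is strictly increasing. The error $L$ is still measured against the order defined by $w^*$.

**Algorithm 2.** *Run Algorithm 1 with (2.2) and one safeguard. For $t\ge3$, replace $w_t$ by*
$$\bar w_t=\sum_{1\le i\le(t-1)/2}r(y_{2i},y_{2i-1})(x_{2i}-x_{2i-1})$$
*whenever $w_t=0$ or the angle between $w_t$ and $\bar w_t$ exceeds $\pi/3$.*

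**Theorem 2.4.** *There are absolute constants $\sigma_0,\Gamma,C,c>0$ with the following properties. Let $0\le\sigma\le\sigma_0$, $T\ge Cd\log d$, and*
$$\mathcal R=\sigma\sqrt{\frac dT}+\frac{\sqrt{\sigma d}}T+\frac d{T^2}.$$

*(I) Algorithm 2 satisfies $\mathbb EL(f_T)\le C\mathcal R$ for all $\rho\in\mathcal P(\sigma)$.*

*(II) Every predictor $\hat f$ computed from $x_1,\dots,x_T$ and all the values $r(y_i,y_j)$ satisfies $\sup_{\mathcal P(\sigma)}\mathbb EL(\hat f)\ge c\mathcal R$.*

*(III) If $r(y_i,y_j)$ is observed only for $M\ge d-1$ pairs, chosen without looking at the labels, then $\sup_{\mathcal P(\sigma)}\mathbb EL(\hat f)\ge cd/M$.*

**Discussions.** For online pairwise learning with convex losses, the known excess risk rates range up to about $1/T$ [1, 9, 11, 18]. The fast rates for batch ranking in [3] also stop at $1/T$. Li and Liu [10] obtain bounds of order $T^{-2}$ under curvature and small-risk conditions, but for the excess risk of a smooth loss, which is a different quantity from the ranking error. To our knowledge, no ranking error below $1/T$ has been proved for this algorithm.

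Pairing each example with its predecessor only [19], or sampling $O(T)$ pairs [2], preserves the worst-case rate $T^{-1/2}$. By Theorem 2.4 (III), such schemes lose a factor of order $T$ in our noiseless setting. This agrees with the rate $1/T$ found in [6] for independent noiseless preferences. For a fixed noise level, rank-based estimators are known to converge at about $T^{-1/2}$ [7, 16], which is the first term of $\mathcal R$.

The closest earlier work comes from quantization. Nguyen, Goyal and Varshney [13] reconstruct a vector from the order of $T$ frame coefficients by recursive projections. Their simulations show a mean squared error of order $T^{-4}$, which corresponds to our exponent $2$. That exponent is also suggested by counting linear orders [5], and we use this standard counting argument for the lower bound $d/T^2$. The contribution here is to prove that the averaged subgradient iteration attains it, and to determine the behavior of that iteration under polynomial step sizes.

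Our bound on the norm of the iterates follows Novikoff's argument [14]. Kalai and Sastry [8] earlier adapted that argument to monotone links without a margin.

Here is an informal explanation of the planar case. An update moves the iterate by about $t^{-1-\theta}$. It lands within a fraction $u$ of that distance from the target direction with probability about $u^{d-1}$, and the iterate then rests for a time proportional to $1/u$. The time spent near level $u$ is thus proportional to $u^{d-3}\,du$, which is scale invariant exactly when $d=2$. An analogous uniform law holds for renewal processes with tail index one [4]. Our process depends on its whole past, and the proof does not use renewal theory.

## 3 Proofs

Throughout, $n=t-1$, and $\mathbb P_t,\mathbb E_t$ are conditional on $z_1,\dots,z_{t-1}$. Write
$$x_t=s_tw^*+\xi_t,\qquad w_t=a_tw^*+v_t,\qquad \xi_t,v_t\perp w^*.$$
Let $\phi_t$ be the angle between $w_t$ and $w^*$, with $\phi_t=\pi/2$ if $w_t=0$. Put
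$$\Delta_t=1-\cos\phi_t,\qquad m_t=\frac{|A_t|}n,\qquad Q_t=\frac1n\sum_{j\in A_t}|s_t-s_j|.$$
The positive constants $c,C$ may change from line to line.

Until Section 3.5, Assumption 2.1 is in force. The definition of $A_t$ then gives
$$\|g_t\|\le\kappa m_t,\qquad\langle g_t,w_t\rangle\le0,\qquad\langle g_t,w^*\rangle=Q_t.\tag{3.1}$$
Hence $a_t$ is nondecreasing, it is positive after the first update, and $\phi_t\le\pi/2$. Moreover, $w_t=0$ only if $y_1>\dots>y_n$, which has probability $1/n!$.

### 3.1 Bounding one step

Let $\Omega_t$ be the event that at least $c_0^2n/2$ of $s_1,\dots,s_n$ lie in $[-c_0/2,c_0/2]$. By (2.1) and the Chernoff bound, $\mathbb P(\Omega_t^c)\le e^{-c_0^2n/8}$. Set $c_1=c_0^5/32$.

**Lemma 3.1.** *We have $L(f_t)\le C\sqrt{\Delta_t}$. If $w_t\neq0$ and $\phi_t\le\pi/2$, then $L(f_t)\ge c_1\sin\phi_t$, and on $\Omega_t$,*
$$\mathbb E_tQ_t\ge c_1\Delta_t,\qquad \mathbb E_t|A_t|\ge c_1n\sin\phi_t.$$

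*Proof.* We may assume $w_t\ne0$. Write $w_t/\|w_t\|=\cos\phi\,w^*+\sin\phi\,v$ with a unit vector $v\perp w^*$. If $\phi<\pi/2$, a misranked pair satisfies
$$|s-s'|\le2\tan\phi\,\max\{|\langle v,x\rangle|,|\langle v,x'\rangle|\}.$$
Conditioning on one input at a time gives $L(f_t)\le8b^2\tan\phi$. Together with $L\le1$, this proves the first claim.

Now let $0<\phi\le\pi/2$, fix $x'$ with $|s'|\le c_0/2$, and put $h=(c_0/2)\sin\phi$. Consider the following set of inputs $x$.

- If $\langle v,x'\rangle\le0$, take those with $\langle v,x\rangle\ge c_0$ and $s\in[s'-h,s'-h/2]$.
- Otherwise, take those with $\langle v,x\rangle\le-c_0$ and $s\in[s'+h/2,s'+h]$.

The set has probability at least $c_0h/2$. On it, $w_t$ and $w^*$ order $x,x'$ oppositely and $|s-s'|\ge h/2$. Integrating over $x'$ gives the lower bound on $L$. Summing over the past inputs counted by $\Omega_t$, and using $\sin^2\phi\ge1-\cos\phi$, gives the other two bounds. □

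The next lemma replaces the margin. It does not involve the iterate, so the dependence between $w_t$ and the past plays no role. For $\lambda>0$ define
$$W_t(\lambda)=\max_{A\subseteq\{1,\dots,n\}}\Big\{\lambda\frac{|A|^2}{n^2}-\frac1n\sum_{j\in A}|s_t-s_j|\Big\}.$$
This quantity is nonnegative and nondecreasing in $\lambda$, and
$$\lambda m_t^2\le Q_t+W_t(\lambda).\tag{3.2}$$

**Lemma 3.2.** *If $\lambda\le1/(64b)$, then $\mathbb EW_t(\lambda)\le2b\lambda^2/n^2$.*

*Proof.* Let $d_1\le\dots\le d_n$ be the numbers $|s_t-s_j|$ in increasing order. Since $N^2=\sum_{k\le N}(2k-1)$,
$$nW_t(\lambda)\le\sum_{k=1}^n\big((2k-1)\lambda/n-d_k\big)_+.$$
Conditioning on $s_t$ gives $\mathbb P\{d_k\le h\}\le(2bnh)^k/k!$. Hence $\mathbb E(h-d_k)_+\le(2bn)^kh^{k+1}/(k+1)!$, and
$$\mathbb EW_t(\lambda)\le\frac\lambda{n^2}\sum_{k\ge1}(2b\lambda)^k\frac{(2k-1)^{k+1}}{(k+1)!}.$$
The last fraction equals $1/2$ at $k=1$. The ratio of its consecutive values is $9$ at $k=1$, and at most $2e^2<15$ afterwards. As $2b\lambda\le1/32$, the sum is at most $b\lambda/(1-15/32)\le2b\lambda$. □

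**Lemma 3.3.** *If $w_t\ne0$ and $\gamma=\eta_t/\|w_t\|$, then*
$$\Delta_{t+1}\le\Delta_t-\frac\gamma2Q_t+\frac\gamma2W_t(\gamma\kappa^2).$$

*Proof.* By (3.1), $\|w_{t+1}\|/\|w_t\|\le1+\gamma^2\kappa^2m_t^2/2$. Since $0\le\cos\phi_{t+1}\le1$,
$$\cos\phi_t+\gamma Q_t=\frac{\|w_{t+1}\|}{\|w_t\|}\cos\phi_{t+1}\le\cos\phi_{t+1}+\frac{\gamma^2\kappa^2m_t^2}2.$$
Now apply (3.2) with $\lambda=\gamma\kappa^2$. □

**Lemma 3.4.** *Let $\alpha_t,B_t\ge0$ and $\omega_t\in[0,1]$. Suppose that for $t_0\le t<T$,*
$$\alpha_{t+1}\le(1-\omega_t)\alpha_t+\omega_tB_t/2,\qquad B_{t+1}\ge(1-\omega_t/2)B_t.$$
*Then $\alpha_T\le B_T+\alpha_{t_0}\exp(-\sum_{t=t_0}^{T-1}\omega_t)$.*

*Proof.* Subtracting gives $\alpha_{t+1}-B_{t+1}\le(1-\omega_t)(\alpha_t-B_t)$. Iterate. □

### 3.2 Upper bounds without noise

*Proof of Theorem 2.3.* We may assume $T\ge12$. Take $\Gamma\ge\max\{64b,16/c_1\}$, $t_0=\lceil T/4\rceil$ and $\omega_t=c_1\gamma_t/4$. From (2.2),
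$$\gamma_{t+1}^i\ge(1-\omega_t/2)\gamma_t^i\quad(i=0,1,2),\qquad\gamma_T\le\frac{2\Gamma}T,\qquad\sum_{t=t_0}^{T-1}\omega_t\ge\frac{cT}{\kappa^2}.\tag{3.3}$$
For $t\ge t_0$, the events $\Omega_t^c$ and $\{w_t=0\}$ have probability at most $Ce^{-cT}$. On the latter, $\Delta_{t+1}\le\Delta_t$. Lemmas 3.1–3.3 therefore give
$$\mathbb E\Delta_{t+1}\le(1-\omega_t)\mathbb E\Delta_t+C\omega_t\big(\gamma_t^2\kappa^4T^{-2}+e^{-cT}\big).$$
By Lemma 3.4 and (3.3), $\mathbb E\Delta_T\le C(\kappa^4T^{-4}+e^{-cT/\kappa^2})$. Finally, $\mathbb EL(f_T)\le C\sqrt{\mathbb E\Delta_T}$. □

From here through Section 3.4 the step sizes are $\eta_t=\eta_1n^{-\theta}$. Put
$$\delta_t=\eta_t/n=\eta_1n^{-1-\theta},\qquad\psi_t=\|v_t\|/a_t.$$
For $R\ge1$ consider the following condition at time $t$.

**(G1)** $R^{-1}\le a_t\le\|w_t\|\le R$, and $\Omega_t$ occurs.

Let $I_t$ indicate that (G1) holds at all times $t_1,\dots,t$, and put $I_\infty=\lim_tI_t$. Constants may now depend on $\rho,\theta,\eta_1,R,t_1$. When $I_t=1$, the quantities $L(f_t)$, $\sqrt{\Delta_t}$, $\|v_t\|$ and $\psi_t$ are comparable up to constants, by Lemma 3.1.

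**Proposition 3.5.** *Let $0<\theta<1$ and $\varepsilon>0$. There is $R$ such that, for every sufficiently large $t_1$, we have $\mathbb P\{I_\infty=1\}\ge1-\varepsilon$ and*
$$\mathbb E[I_t\psi_t^2]\le C\delta_t^2,\qquad t\ge t_1.\tag{3.4}$$

*Proof.* By (3.1), and (3.2) with $\lambda=1/(64b)$,
$$\|w_{t+1}\|^2\le\kappa^2\sum_{k=2}^t\eta_k^2m_k^2\le64b\kappa^2\eta_1\Big(a_{t+1}+\eta_1\sum_{k\ge2}W_k(\lambda)\Big).$$
The series converges almost surely by Lemma 3.2. As $a_{t+1}\le\|w_{t+1}\|$, the iterates are almost surely bounded. Also, $a_t$ is nondecreasing and eventually positive, and $\Omega_t$ holds eventually by the Borel–Cantelli lemma. This gives the first claim.

When $I_t=1$, the number $\gamma$ in Lemma 3.3 lies in $[\eta_t/R,R\eta_t]$. Take $t_1$ so large that $R\eta_t\kappa^2\le1/(64b)$ and $\omega_t:=c_1\eta_t/(2R)\in[8/n,1]$ for all $t\ge t_1$. Lemmas 3.1–3.3 show that $\alpha_t=\mathbb E[I_t\Delta_t]$ satisfies
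$$\alpha_{t+1}\le(1-\omega_t)\alpha_t+C\omega_t\delta_t^2.$$
Since $\delta_{t+1}^2\ge(1-4/n)\delta_t^2$, Lemma 3.4 gives $\alpha_t\le C\delta_t^2+Ce^{-ct^{1-\theta}}\le C\delta_t^2$. □

Theorem 2.2 (I) follows from Proposition 3.5 and Markov's inequality.

### 3.3 The law of a single update

Assume now that $\theta>1/2$ and that $x$ has a bounded density $p(s,\xi)$.

Each $w_t$ is a linear combination of $x_1,\dots,x_n$ whose coefficient vector belongs to a finite deterministic set. Every nontrivial such combination has a density. Therefore, almost surely,
$$w_t\ne0\ \Longrightarrow\ v_t\neq0.\tag{3.5}$$

We need three more conditions. The last one is used only in part (III).

**(G2)** For all $h>0$, at most $n^2h\log^3n$ pairs $i<j\le n$ satisfy $|s_i-s_j|\le h$.

**(G3)** $|A_{t-1}|\le1$.

**(G4)** $\|\Phi_n-\Phi\|_\infty\le n^{-1/3}$, where $\Phi_n(D)=\frac1n\sum_{j\le n}\sum_\pm p(s_j,\xi_j\pm D)$ and $\Phi=\mathbb E\Phi_n$.

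Conditions (G2) and (G4) concern only the inputs. The appendix shows that they hold almost surely for all large $t$. We now show the same for (G3).

If $j\in A_t$, then $|s_t-s_j|\le\kappa\psi_t$, so $\mathbb P_t\{j\in A_t\}\le C\psi_t$. Call $j$ *crowded* if another past score lies within $2\kappa\psi_t$ of $s_j$. An index that is not crowded can belong to $A_t$ only as its sole element. Under (G2) there are at most $Cn^2\psi_t\log^3n$ crowded indices. By (3.4),
$$\mathbb P\{I_t=1,\ \text{(G2) holds},\ |A_t|\ge2\}\le Cn^{-2\theta}\log^3n.$$
This is summable and $\varepsilon$ is arbitrary, so (G3) holds almost surely for all large $t$.

From now on, $I_t$ indicates that *all* the conditions in use hold at times $t_1,\dots,t$. It is a function of $z_1,\dots,z_{t-1}$. For $t_1$ large enough, $\mathbb P\{I_\infty=1\}\ge1-2\varepsilon$, and (3.4) remains valid.

Suppose that $I_t=1$. Up to a null set, $j\in A_t$ exactly when
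$$s_t=s_j-\lambda\langle v_t,\xi_t-\xi_j\rangle/a_t\quad\text{for some }\lambda\in(0,1).$$
Put $D=-r(y_t,y_j)(\xi_t-\xi_j)$. Changing variables from $s_t$ to $\lambda$ shows that, on $\{j\in A_t\}$, the vector $D$ has the conditional subprobability density
$$h_{tj}(D)=\frac{\langle v_t,D\rangle_+}{a_t}\sum_\pm\int_0^1p\Big(s_j\mp\lambda\frac{\langle v_t,D\rangle}{a_t},\ \xi_j\pm D\Big)d\lambda\ \le\ C\psi_t\mathbf 1_{\{\|D\|\le\kappa\}}.\tag{3.6}$$

If $A_t=\{j\}$, then $v_{t+1}=v_t-\delta_tD$. Let $\ell_t$ be the conditional subprobability density of $v_{t+1}$ on $\{|A_t|=1\}$, and let $q_t=\int\ell_t=\mathbb P_t\{|A_t|=1\}$. The events $\{j\in A_t\}$ and $\{A_t=\{j\}\}$ differ only for crowded $j$. Thus
$$0\le\sum_{j\le n}h_{tj}(D)-\delta_t^{d-1}\ell_t(v_t-\delta_tD)\le Cn^2\psi_t^2(\log^3n)\mathbf 1_{\{\|D\|\le\kappa\}}.\tag{3.7}$$

### 3.4 Exact orders

*Proof of Theorem 2.2 (II).* By (3.4), (3.6) and (3.7), for $t_1\le t\le T$,
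$$\mathbb E[I_t\ell_t(v)]\le Cn\delta_t^{2-d}\le CT\delta_T^{2-d}.$$
If $I_t=1$ and $\|v_t\|\le\delta_T$, then Lemma 3.1 and the integral of (3.7) give
$$q_t\ge c_1n\sin\phi_t-Cn^2\psi_t^2\log^3n\ge cn\|v_t\|$$
for large $T$, because $T\delta_T\log^3T\to0$.

Suppose that step $t$ lands at a point $v$ with $\|v\|\le\delta_T$. The conditional probability that $I_T=1$ and that no update occurs at steps $t+1,\dots,T-1$ is then at most $\exp(-c\|v\|T(T-1-t))$. The sum of these bounds over $t$ is at most $C/(T\|v\|)$.

Decompose according to the last update before time $T$. For $0<\beta<1$ we obtain
$$\mathbb P\{I_T=1,\|v_T\|\le\beta\delta_T\}\le\mathbb P\{I_{t_1}=1,\|v_{t_1}\|\le\delta_T\}+C\delta_T^{2-d}\int_{\|v\|\le\beta\delta_T}\frac{dv}{\|v\|}.$$
The first term tends to zero by (3.5). The integral is over $\mathbb R^{d-1}$ with $d\ge3$, so the second term is at most $C\beta^{d-2}$. Hence
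$$\limsup_{T\to\infty}\mathbb P\{L(f_T)\le c\beta\delta_T\}\le2\varepsilon+C\beta^{d-2}.$$
Choosing first $\varepsilon$ and then $\beta$ small completes the proof. □

*Proof of Theorem 2.2 (III).* Now $v_t$ is a real number. The function $\Phi$ is even and Lipschitz, it vanishes outside $[-\kappa,\kappa]$, and $\Phi(0)=2\int p^2>0$. So $H(D)=D_+\Phi(D)$ is bounded, Lipschitz, and positive on some interval $(0,D_0]$. Put
$$\bar H=\int H,\qquad u_t=|v_t|/\delta_t,\qquad\epsilon_t=n^{-1/3}+n\psi_t\log^3n.$$
By (3.4), $\mathbb E[I_tu_t^2]\le C$ and $\mathbb E[I_t\epsilon_t^2]\le Cn^{-2/3}$.

When $I_t=1$, the Lipschitz property of $p$, together with (G4), (3.6) and (3.7), gives
$$\ell_t(v)=\frac{nu_t}{a_t}\Big[H\big(u_t-\operatorname{sign}(v_t)\,v/\delta_t\big)+O(\epsilon_t)\Big],\qquad q_t=n\psi_t\big[\bar H+O(\epsilon_t)\big].\tag{3.8}$$
Here $\ell_t$ vanishes for $|v-v_t|>\kappa\delta_t$. Also $q_t\le Cn\psi_t$.

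*Step 1: balance of flows.* Let $F\ge0$ be bounded and $t_2\ge t_1$. By (G3), the sum
$$\sum_{t=t_2}^TI_t\mathbf 1_{\{|A_t|=1\}}\big(F(w_{t+1})-F(w_t)\big)$$
telescopes on every sample path. Taking expectations,
$$\Big|\sum_{t=t_2}^T\mathbb E\big[I_t\mathbf 1_{\{|A_t|=1\}}F(w_{t+1})\big]-\sum_{t=t_2}^T\mathbb E\big[I_tq_tF(w_t)\big]\Big|\le\sup F.\tag{3.9}$$
Define
$$\mu_T(S)=\frac2{T^2}\sum_{t=t_1}^Tn\,\mathbb P\{I_t=1,|v_t|\in S\},\qquad\Lambda_T=\frac4{\bar HT^2}\sum_{t=t_1}^Tn\,\mathbb E[I_tu_tH(u_t)].$$

For $T^{-2}\le\underline v\le\overline v\le\delta_T$, apply (3.9) with $t_2=t_1$ and
$$F(aw^*+v)=\frac a{|v|}\mathbf 1_{\{\underline v\le|v|\le\overline v\}}.$$
On the states that occur in the sums, $F\le C/\underline v$. By (3.8),
$$q_tF(w_t)=n\big(\bar H+O(\epsilon_t)\big)\mathbf 1_{\{\underline v\le|v_t|\le\overline v\}}.$$
A single update gives $a_{t+1}=a_t(1+O(\delta_t))$. Since $H$ is Lipschitz, (3.8) also yields
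$$\mathbb E_t\big[\mathbf 1_{\{|A_t|=1\}}F(w_{t+1})\big]=2nu_t\big(H(u_t)+O(\epsilon_t)\big)\log(\overline v/\underline v)+O(nu_t\overline v/\delta_t).$$
Substituting into (3.9), we get
$$\mu_T([\underline v,\overline v])=\Lambda_T\log(\overline v/\underline v)+O\Big(\frac1{\underline vT^2}+\frac{\overline v}{\delta_T}+T^{-1/3}\log T\Big).\tag{3.10}$$
As $\mu_T$ has mass at most one, the choice $[\underline v,\overline v]=[T^{-2},\delta_T]$ shows that $\Lambda_T=O(1/\log T)$.

*Step 2: the lower end carries no mass.* Fix $\beta\in(0,1)$ and put $\underline v=T^{-2}/\beta$. To have $I_t=1$ and $|v_t|<\underline v$ at some time $t\le T$, the iterate must start there at time $t_1$ or land there by a single update. By (3.5) and (3.8), this has probability at most
$$o(1)+\sum_{t=t_1}^T\mathbb E\Big[I_t\int_{-\underline v}^{\underline v}\ell_t\Big]\le o(1)+C\underline vT^2\big(\Lambda_T+\underline v/\delta_T+T^{-1/3}\big)=o(1).$$
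Thus $\mu_T([0,T^{-2}/\beta))\to0$.

*Step 3: the upper end carries no mass.* Fix $\beta'\in(0,1)$. There is a constant $B$ with $1\le\delta_t/\delta_T\le B$ for $\beta'T\le t\le T$ and all large $T$. Put
$$\bar\mu_T(S)=\frac1T\sum_{\beta'T\le t\le T}\mathbb P\{I_t=1,\ |v_t|/\delta_T\in S\}.$$
Constants in this step may depend on $\beta'$ and on the levels $l$ below.

Let $0<l\le D_0$. If $|v_t|/\delta_T\in[l,D_0]$, then $u_t\in[l/B,D_0]$, where $uH(u)$ is bounded below. Therefore
$$\bar\mu_T([l,D_0])\le C\Lambda_T\to0.$$

We extend this to higher levels by induction, in increments of $h=D_0/(4B)$. Suppose that $\bar\mu_T([D_0/2,l])\to0$ for some $l\ge D_0$. If $|v_t|/\delta_T\in(l,l+h]$, then a single update with $|D|\in[h,2h]$ gives $|v_{t+1}|/\delta_T\in[D_0/2,l]$. By (3.8), such an update has conditional probability
$$n\psi_t\Big(\int_h^{2h}H+O(\epsilon_t)\Big),$$
and here $n\psi_t$ is of order $T\delta_T$. Apply (3.9) with $t_2=\lceil\beta'T\rceil$ to the indicator of $\{|v|/\delta_T\in[D_0/2,l]\}$. It gives
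$$cT^2\delta_T\big(\bar\mu_T((l,l+h])-o(1)\big)\le CT^2\delta_T\,\bar\mu_T([D_0/2,l])+1.$$
Since $T^2\delta_T\to\infty$, we get $\bar\mu_T((l,l+h])\to0$, which completes the induction.

By (3.4), $\bar\mu_T((l,\infty))\le C/l^2$ with $C$ independent of $l$. Hence $\bar\mu_T((\beta,\infty))\to0$. Times before $\beta'T$ contribute at most $\beta'^2$ to $\mu_T$. Letting $\beta'\to0$ yields $\mu_T((\beta\delta_T,\infty))\to0$.

*Step 4: normalization.* The total mass of $\mu_T$ tends to $P_*=\mathbb P\{I_\infty=1\}$. Apply (3.10) to $[T^{-2}/\beta,\beta\delta_T]$ and use Steps 2 and 3:
$$P_*=(1-\theta)\Lambda_T\log T+O(\beta)+o(1).$$
As $\beta$ is arbitrary, $(1-\theta)\Lambda_T\log T\to P_*$. Another application of (3.10) gives
$$\mu_T([T^{-\alpha'},T^{-\alpha}])\to P_*\frac{\alpha'-\alpha}{1-\theta}.$$

This limit is continuous in $\alpha,\alpha'$. When $I_t=1$, the error $L(f_t)$ is comparable to $|v_t|$. Moreover, $\log t/\log T\to1$ uniformly for $T/\log T\le t\le T$, and earlier times have vanishing weight. Since $P_*\ge1-2\varepsilon$ and $\varepsilon$ is arbitrary,
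$$\frac2{T^2}\sum_{t=2}^T(t-1)\,\mathbb P\{t^{-\alpha'}\le L(f_t)\le t^{-\alpha}\}\to\frac{\alpha'-\alpha}{1-\theta}.$$
Summation by parts removes the weights $t-1$. □

### 3.5 Proof of Theorem 2.4

Here $b=1$, $\kappa^2=4(d+2)$, and all constants are absolute. Take $\sigma_0^2=c_1/32$.

*Proof of (I).* Let $g_t^0,m_t,Q_t$ be computed at the current $w_t$ from the noiseless comparisons $r^*_{tj}=\operatorname{sign}(s_t-s_j)$. Then (3.1), (3.2) and Lemma 3.1 apply to them. Since $r(y_t,y_j)\mathbf 1_{\{j\in A_t\}}=(r(y_t,y_j)-\hat r_{tj})/2$, we have
$$g_t=g_t^0+\zeta_t,\qquad\zeta_t=\frac1{2n}\sum_{j\le n}\big(r(y_t,y_j)-r^*_{tj}\big)(x_t-x_j).$$
The perturbation $\zeta_t$ does not depend on the iterate.

Noise reverses a pair only if $|s-s'|\le\sigma|\nu-\nu'|$. The conditional probability $\varpi$ of a reversal, given one member of the pair, therefore satisfies $\mathbb E\varpi^2\le8\sigma^2$ and $\mathbb E\varpi\le3\sigma$. Given $z_t$, the number of reversed pairs is binomial, so
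$$\mathbb E\|\zeta_t\|^2\le\kappa^2(8\sigma^2+3\sigma/n).$$
By symmetry about the axis $w^*$, we have $\mathbb E\zeta_t=-\bar\zeta w^*$, where
$$0\le\bar\zeta\le\mathbb E\big[|s-s'|\mathbf 1_{\{|s-s'|\le\sigma|\nu-\nu'|\}}\big]\le2\sigma^2.$$
The vector $\zeta_t'=\mathbb E_t\zeta_t+\bar\zeta w^*$ is an average of $n$ independent centered vectors, so $\mathbb E\|\zeta'_t\|^2\le8\kappa^2\sigma^2/n$.

Let $\Pi_t$ be the event that $\bar w_t$ makes an angle at most $\pi/6$ with $w^*$. The summands of $\bar w_t$ are independent and have norm at most $\kappa$. Their mean is $(\mathbb E|s-s'|-2\bar\zeta)w^*$, and this coefficient is at least $1/4-4\sigma^2\ge1/8$. An average of $k$ independent centered vectors of norm at most $B$ exceeds $u$ in norm with probability at most $2e^{-ku^2/(2B^2)}$ [15]. Hence $\mathbb P(\Pi_t^c)\le2e^{-ct/d}$. On $\Pi_t$ the safeguard does not increase $\Delta_t$, and it leaves $\phi_t\le\pi/2$.

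Write $\hat w=w_t/\|w_t\|$. The function $w\mapsto\langle w,w^*\rangle/\|w\|$ has gradient $w^*-\cos\phi_t\,\hat w$ at $\hat w$, and this gradient has norm $\sin\phi_t$. The Hessian is bounded by an absolute constant on $\{\|w\|\ge1/2\}$. Since $\gamma_t\|g_t\|\le1/2$, the value $\tilde\Delta_{t+1}$ before the next safeguard satisfies
$$\tilde\Delta_{t+1}\le\Delta_t-\gamma_t\langle g_t^0+\zeta_t,\ w^*-\cos\phi_t\,\hat w\rangle+C_0\gamma_t^2(\kappa^2m_t^2+\|\zeta_t\|^2).$$
On $\Pi_t\cap\Omega_t$ we have $\langle g_t^0,w^*-\cos\phi_t\,\hat w\rangle\ge Q_t$ and $\mathbb E_tQ_t\ge c_1\Delta_t$. Furthermore,
$$C_0\gamma_t^2\kappa^2m_t^2\le\frac{\gamma_t}2\big(Q_t+W_t(2C_0\gamma_t\kappa^2)\big),$$
$$-\langle\mathbb E_t\zeta_t,\ w^*-\cos\phi_t\,\hat w\rangle\le\bar\zeta\sin^2\phi_t+\|\zeta_t'\|\sin\phi_t\le\frac{c_1}4\Delta_t+C\|\zeta_t'\|^2.$$

Take $\Gamma\ge\max\{128C_0,16/c_1\}$, so that Lemma 3.2 and (3.3) apply. Outside $\Pi_t\cap\Omega_t\cap\Pi_{t+1}$ use $\Delta_{t+1}\le2$. With $\omega_t=c_1\gamma_t/4\ge c/T$, we obtain for $T/4\le t<T$
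$$\mathbb E\Delta_{t+1}\le(1-\omega_t)\mathbb E\Delta_t+C\omega_t\Big[\frac{d\sigma^2}T+\gamma_td\Big(\sigma^2+\frac\sigma T\Big)+\frac{\gamma_t^2d^2}{T^2}+Te^{-cT/d}\Big].$$
For $T\ge Cd\log d$ the exponential terms are $O(T^{-4})$. Lemma 3.4 and (3.3) give $\mathbb E\Delta_T\le C\mathcal R^2$, and Lemma 3.1 finishes the proof. □

*Proof of (II) and (III).* Let $w^*$ be proportional to $(1,\vartheta)$, with $\vartheta$ in the unit ball of $\mathbb R^{d-1}$, and write $L_\vartheta$ for the error. Two such directions make an angle of at least $\|\vartheta-\vartheta'\|/2$. By rotation invariance, every predictor $f$ satisfies
$$L_\vartheta(f)+L_{\vartheta'}(f)\ge\|\vartheta-\vartheta'\|/(2\pi).$$
A minimizer $\hat\vartheta$ of $\vartheta'\mapsto L_{\vartheta'}(\hat f)$ thus obeys $\|\hat\vartheta-\vartheta\|\le4\pi L_\vartheta(\hat f)$. It suffices to bound $\mathbb E\|\hat\vartheta-\vartheta\|$ from below.

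Let $\vartheta$ be uniform on the ball and $y=\langle(1,\vartheta),x\rangle+\sigma\nu$. These laws belong to $\mathcal P(\sigma)$. Fix the inputs, the noise and any randomness of the method. The $M$ observed comparisons are signs of affine functions of $\vartheta$. Their hyperplanes cut $\mathbb R^{d-1}$ into at most
$$\sum_{i\le d-1}\binom Mi\le\Big(\frac{eM}{d-1}\Big)^{d-1}$$
cells, and $\hat\vartheta$ is constant on each. Comparing volumes,
$$\mathbb P\Big\{\|\hat\vartheta-\vartheta\|\le\frac{d-1}{2eM}\Big\}\le2^{1-d}\le\frac12.$$
This proves (III). With $M=\binom T2$ it also gives the term $d/T^2$ in (II).

For the other two terms let $\sigma>0$ and $y=\langle w^*,x\rangle+\sigma\nu$. The data are the inputs and the order $\mathcal O$ of the labels. Their score in a unit direction $v\perp w^*$ is
$$\sigma^{-1}\sum_{i\le T}\langle v,x_i\rangle\bar\nu_i,\qquad\bar\nu_i=\mathbb E[\nu_i\mid s_1,\dots,s_T,\mathcal O].$$
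Given $s_1,\dots,s_T$ and $\mathcal O$, the variables $\langle v,x_i\rangle$ are independent and centered, with variances at most $(d+2)/(d+1)\le2$. The Fisher information is therefore at most $2\sigma^{-2}\sum_i\mathbb E\bar\nu_i^2$.

Put $h_i=\min_{j\ne i}|y_j-s_i|/\sigma$. Given all the $s_j$ and the other noise variables, $\mathcal O$ is a function of $\nu_i\mathbf 1_{\{|\nu_i|\ge h_i\}}$. The variable $h_i$ is independent of $\nu_i$, and $\mathbb P\{h_i\le h\}\le2T\sigma h$. The symmetry of $\nu_i$ and Jensen's inequality give
$$\mathbb E\bar\nu_i^2\le\mathbb E\big[\nu_i^2\mathbf 1_{\{|\nu_i|\ge h_i\}}\big]\le\min\{1,4T\sigma\}.$$
So the information is at most $\mathcal I=2T\sigma^{-2}\min\{1,4T\sigma\}$. Integrating along a great circle, the data laws for two directions at angle $\phi$ are within total variation distance $\phi\sqrt{\mathcal I}/2$.

We finish by Assouad's method [17]. Let $\vartheta$ be uniform on $\{\pm h\}^{d-1}$, where
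$$h=\min\{1/(2\sqrt{\mathcal I}),\ (d-1)^{-1/2}\}.$$
Neighboring vertices give directions at angle at most $2h$, and hence laws within total variation distance $1/2$. Each coordinate is therefore estimated with mean absolute error at least $h/2$. It follows that
$$\mathbb E\|\hat\vartheta-\vartheta\|\ge\frac{h\sqrt{d-1}}2\ge c\Big(\sigma\sqrt{\frac dT}+\frac{\sqrt{\sigma d}}T\Big).$$
This completes the proof. □

## 4 Conclusion

For linear orders, comparing each example with the whole past lets online pairwise learning pass the rate $1/T$. Polynomial step sizes with $1/2<\theta<1$ give the exact order $T^{-1-\theta}$ in dimension at least three, and a uniformly distributed exponent in the plane. Step sizes proportional to the norm of the iterate give the minimax order.

Some questions remain. We proved the exact orders only for $\theta>1/2$, where updates eventually involve one pair at a time. The planar law is proved after averaging over time, and we have not shown that it holds along deterministic times. Our results concern finite dimension and margin zero, and the exact ranking error for the hinge loss with a fixed positive margin is not determined here.

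## References

[1] M. Boissier, S. Lyu, Y. Ying, and D.-X. Zhou. Fast convergence of online pairwise learning algorithms. In *AISTATS*, 2016.

[2] S. Clémençon, I. Colin, and A. Bellet. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *Journal of Machine Learning Research*, 17, 2016.

[3] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008.

[4] K. B. Erickson. Strong renewal theorems with infinite mean. *Transactions of the American Mathematical Society*, 151:263–291, 1970.

[5] K. G. Jamieson and R. D. Nowak. Active ranking using pairwise comparisons. In *NIPS*, 2011.

[6] M. Jourdan, G. Yüce, and N. Flammarion. Learning parametric distributions from samples and preferences. In *ICML*, 2025.

[7] B. Kadıoğlu, P. Tian, J. Dy, D. Erdoğmuş, and S. Ioannidis. On the sample complexity of rank regression from pairwise comparisons. arXiv:2105.01463, 2021.

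[8] A. T. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. In *COLT*, 2009.

[9] P. Kar, B. Sriperumbudur, P. Jain, and H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. In *ICML*, 2013.

[10] S. Li and Y. Liu. Learning rates for nonconvex pairwise learning. arXiv:2111.05232, 2021.

[11] J. Lin, Y. Lei, B. Zhang, and D.-X. Zhou. Online pairwise learning algorithms with convex loss functions. *Information Sciences*, 2017.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

[13] H. Q. Nguyen, V. K. Goyal, and L. R. Varshney. Frame permutation quantization. *Applied and Computational Harmonic Analysis*, 31:74–97, 2011.

[14] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

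[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

[16] R. P. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61:123–137, 1993.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] Y. Wang, R. Khardon, D. Pechyony, and R. Jones. Generalization bounds for online learning algorithms with pairwise loss functions. In *COLT*, 2012.

[19] Z. Yang, Y. Lei, P. Wang, T. Yang, and Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. In *NeurIPS*, 2021.

## A Appendix for Proving (G2) and (G4)

Let $N_n(h)$ count the pairs $i<j\le n$ with $|s_i-s_j|\le h$. Then $\mathbb EN_n(h)\le bn^2h$. Take $n=2^k$. By Markov's inequality and a union bound, with probability $1-O(k^{-3/2})$ we have $N_n(n^{-3})=0$ and
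$$N_n(2^{-i})\le n^22^{-i}k^{5/2},\qquad 0\le i\le3k.$$
The failure probabilities are summable in $k$. Since $N_n(h)$ is nondecreasing in both arguments, almost surely $N_n(h)\le Cn^2h\log^{5/2}n$ for all large $n$ and all $h\le1$. For $h>1$ the bound is trivial. This proves that (G2) holds eventually.

In part (III), the summands of $\Phi_n$ are independent, uniformly bounded, uniformly Lipschitz, and supported in $[-\kappa,\kappa]$. Hoeffding's inequality on a grid of mesh $1/n$ gives
$$\mathbb P\{\|\Phi_n-\Phi\|_\infty>n^{-1/3}\}\le Cn\exp(-cn^{1/3}).$$
By the Borel–Cantelli lemma, (G4) holds eventually. □
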